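# Slow clocks and phase locking in non-Markovian state dependent networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-time behaviour of the critically loaded networks of Lee and Puhalskii, in which arrivals and services are state dependent time changes of primitive processes. The rates are of order $n$, with bounded Lipschitz corrections of order $\sqrt n$, and the limit drift is stable and nonexpansive. Suppose the primitives satisfy a moment bound and obey a functional limit theorem, uniformly in the time origin, with an ergodic limit. We show that on the time scale $\sqrt n$ the offsets between their clocks are governed by an averaged differential equation. The heavy traffic limit stays valid at times $o(\sqrt n)$ and can fail at times of order $\sqrt n$.

We then let two sources replay one Poisson trace of duration $L_n\to\infty$ from independent uniform positions, with noiseless service and routing. The heavy traffic limit is driven by two independent Brownian motions. Under sign conditions on the feedback, its stationary law gives the right long-run averages if $\log L_n/\sqrt n\to\infty$ and the wrong ones if $\log L_n/\sqrt n\to0$. In the second case the sources lock at a deterministic lag.

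*Keywords:* state dependent networks, heavy traffic, averaging, interchange of limits, synchronisation

*AMS Subject Classifications:* Primary 60K25; secondary 60F17, 34C29, 90B15

## 1 Introduction

A source under congestion control may be viewed as a fixed stream of jobs, played at a speed that depends on the queue lengths. Lee and Puhalskii [13] build open single class networks in this way: each arrival or service process is a primitive process read off at its own clock. They prove that, in critical loading, a functional limit theorem for the primitives yields one for the queue lengths. The primitives need be neither Markovian nor independent.

In that limit the clocks are linear. In the $n$-th network they slowly slip against one another. For general primitives the slip changes which portions of the primitives reach the network together. This alters the queue lengths, which in turn drive the slip. We ask where this feedback leads.

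We take rates of order $n$ with bounded Lipschitz corrections of order $\sqrt n$, and assume that the limit drift is stable and nonexpansive. The limit equation then forgets its initial state, so the effects described below come from the clocks alone.

Theorem 3.1 identifies a second time scale. It needs a limit theorem for the primitives that is uniform in the time origin, ergodicity of the limit and a moment bound, but no mixing condition. At times of order $\sqrt n$ the clock offsets follow an averaged differential equation, with one unknown for each entrance to the network. When its solution is unique, the queues behave locally as the stationary solution of the limit equation with correspondingly shifted noises.

Theorem 4.1 concerns the steady state. Two sources replay one Poisson trace of duration $L_n\to\infty$ cyclically, from independent uniform positions, and service and routing are noiseless. Randomly shifted copies of one trace are a familiar substitute for independent sources in simulation, see Garrett and Willinger [8]. All hypotheses of [13] hold, with independent Brownian limits for the two sources. Nevertheless, under sign conditions on the feedback, the limits $n\to\infty$ and $t\to\infty$ fail to commute when $\log L_n=o(\sqrt n)$. They do commute when $\log L_n/\sqrt n\to\infty$.

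In Example 4.4 the heavy traffic limit consists of two independent reflected Brownian motions, while in the locked steady state one queue is a delayed copy of the other. In terms of the traffic intensity $\rho$, the new time scale is $(1-\rho)^{-3}$ interarrival times, and the critical trace length is exponential in $(1-\rho)^{-1}$.

Limits on bounded time intervals for state dependent networks were obtained before [13] by Yamada [19] and by Mandelbaum and Pats [15], extending Reiman [17]. Atar and Miyazawa [2] and Miyazawa [16] allow state dependent diffusion coefficients. For the steady state, Gamarnik and Zeevi [7] and Budhiraja and Lee [4] justify the interchange of limits in generalised Jackson networks, and Kobayashi, Miyazawa and Sakuma [12] treat a single state dependent queue. These last five papers use independent renewal primitives, whose limiting noise has the same law for all offsets. We know of no earlier analysis of the offsets in heavy traffic.

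The ideas behind the results have precedents elsewhere. Theorem 3.1 is an averaging principle in the spirit of Khasminskii [11], with the difference that the slow variable enters the time argument of the noise. Floyd and Jacobson [6] described phase effects between periodic packet streams. Steering a clock by the correlation between two copies of a random signal is the principle of the delay-lock loop of Spilker and Magill [18], and here the network acts as such a loop. Our stability estimates adapt ideas of Loynes [14], Kella and Whitt [10], and Blanchet and Chen [3].

Section 2 sets up the model. Section 3 states and proves the averaging theorem, and Section 4 deals with replayed traces. Two stability lemmas are proved in the appendix.

We write $\Rightarrow$ for convergence in distribution, $e_i$ for the coordinate vectors and $\mathbf 1$ for a vector of ones. For vectors, $|\cdot|$ is the maximum norm. The oscillation of a function on an interval is the supremum of the distances between its values there.

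## 2 The network and its clocks

### 2.1 The network structure

There are $K$ stations. Those in a nonempty set $\mathcal J$, the entrances, have exogenous arrivals. The routing matrix $P$ is substochastic, with rows $p_i$ and spectral radius less than one, and $R=I-P^T$. As in [13], the queue lengths satisfy
$$
\begin{gathered}
Q^n(t)=Q^n(0)+\sum_{j\in\mathcal J}A^n_j(t)e_j+\sum_{i=1}^K\bigl(\Phi^n_i(D^n_i(t))-D^n_i(t)e_i\bigr),\\
A^n_j(t)=N^{A,n}_j\Bigl(\int_0^t\lambda^n_j(Q^n(u))\,du\Bigr),\qquad
D^n_i(t)=N^{D,n}_i\Bigl(\int_0^t\mu^n_i(Q^n(u))1_{\{Q^n_i(u)>0\}}du\Bigr).
\end{gathered}\tag{2.1}
$$
The primitives $N^{A,n}_j$ and $N^{D,n}_i$ are counting processes, the latter with unit jumps. The vector $\Phi^n_i(m)$ counts the destinations of the first $m$ jobs to leave station $i$. The rates are
$$
\lambda^n(x)=n\lambda+\sqrt n\,\alpha(x/\sqrt n),\qquad \mu^n(x)=n\mu+\sqrt n\,\beta(x/\sqrt n),\tag{2.2}
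$$
where $\alpha$ and $\beta$ are bounded Lipschitz functions on $S=\mathbb R_+^K$ and $\lambda=R\mu$. We assume that $\mu_i>0$ for all $i$, that $\lambda_j>0$ for $j\in\mathcal J$, and that $\lambda_j=\alpha_j=0$ otherwise. For large $n$ the rates are nonnegative and bounded, so (2.1) is solved uniquely from one jump to the next.

The clocks are indexed by the set $\mathcal I$ of symbols $(A,j)$, $j\in\mathcal J$, and $(D,i)$, $i\le K$. Let $d$ be their number. Put
$$
\tau^n_{A,j}(t)=\frac1{n\lambda_j}\int_0^t\lambda^n_j(Q^n(u))\,du,\qquad
\tau^n_{D,i}(t)=\frac1{n\mu_i}\int_0^t\mu^n_i(Q^n(u))1_{\{Q^n_i(u)>0\}}du .
$$
For large $n$ their speeds lie in $[0,2]$. The noises that they read are
$$
V^n_{A,j}(t)=\frac{N^{A,n}_j(n\lambda_jt)-n\lambda_jt}{\sqrt n}\,e_j,\qquad
V^n_{D,i}(t)=\frac{\Phi^n_i(N^{D,n}_i(n\mu_it))-N^{D,n}_i(n\mu_it)e_i+n\mu_it\,Re_i}{\sqrt n}.
$$
Let $X^n=Q^n/\sqrt n$, $M^n(t)=\sum_{k\in\mathcal I}V^n_k(\tau^n_k(t))$ and $a=\alpha-R\beta$. Equation (2.1) reads
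$$
X^n(t)=X^n(0)+M^n(t)+\sqrt n\Bigl(\sum_j\lambda_j\tau^n_{A,j}(t)e_j-\sum_i\mu_i\tau^n_{D,i}(t)Re_i\Bigr).\tag{2.3}
$$
Multiplying by $R^{-1}$ gives
$$
\tau^n_{D,i}(t)=\sum_{j\in\mathcal J}\pi_{ij}\tau^n_{A,j}(t)+\frac{\bigl(R^{-1}(X^n(0)+M^n(t)-X^n(t))\bigr)_i}{\mu_i\sqrt n},\tag{2.4}
$$
where $\pi_{ij}=(R^{-1})_{ij}\lambda_j/\mu_i$ is the share of the traffic at station $i$ that entered at $j$. Note that $\sum_j\pi_{ij}=1$.

An $S$-valued càdlàg function $x$ on an interval is a *solution with input $m$* if, for $s\le t$,
$$
x(t)-x(s)=\int_s^ta(x(u))\,du+m(t)-m(s)+R(y(t)-y(s)),\tag{2.5}
$$
where each $y_i$ is continuous and nondecreasing and $\int1_{\{x_i>0\}}dy_i=0$. Inputs matter only up to additive constants. By (2.2) and (2.3), $X^n$ is a solution with input $M^n$.

The Skorohod map for $R$ is well defined and Lipschitz in the uniform norm, see Harrison and Reiman [9] and Dupuis and Ishii [5]. Hence a continuous input and an initial value determine a unique solution. By Gronwall's inequality, any two solutions satisfy
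$$
\sup_{[s,s+T]}|x-x'|\le C_T\Bigl(|x(s)-x'(s)|+\sup_{[s,s+T]}|m-m'|\Bigr).\tag{2.6}
$$

### 2.2 Assumptions on the rates and the primitives

Conditions (B1) and (B2) are in force throughout the paper.

**(B1)** There is $\eta>0$ such that $R^{-1}a(x)\le-\eta\mathbf 1$ for all $x\in S$.

**(B2)** There are $\theta>0$ and a vector $w$ with $(I-P)w\ge\mathbf 1$ such that $x\mapsto x+\theta a(x)$ is nonexpansive for the norm $\|x\|=\sum_iw_i|x_i|$.

**(B3)** The sequence $X^n(0)$ is tight. There is a continuous process $V=(V_k,\,k\in\mathcal I)$ with stationary ergodic increments such that $V^n(t_n+\cdot)-V^n(t_n)\Rightarrow V$ whenever $0\le t_n=O(\sqrt n)$.

**(B4)** For some $C$ and $H\in(0,1)$, and all $k$, $n$, $t\ge0$ and $T\ge1$,
$$\mathbf E\sup_{u\le T}\|V^n_k(t+u)-V^n_k(t)\|\le CT^H .$$

From now on, states and inputs are measured in the norm $\|\cdot\|$. Note that $w\ge\mathbf 1$.

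Condition (B1) is the cone condition of Atar, Budhiraja and Dupuis [1]. Condition (B2) holds if $a$ is constant. It also holds if each $\alpha_i$ is a nonincreasing function of $x_i$ and each $\beta_i$ is a nondecreasing function of $x_i$. Indeed, let $z=x-x'$ and let $\Delta\alpha$, $\Delta\beta$ be the corresponding increments. The images of $x$ and $x'$ differ by
$$\sum_j\bigl[(z_j+\theta\Delta\alpha_j-\theta\Delta\beta_j)e_j+\theta\Delta\beta_j\,p_j\bigr].$$
For small $\theta$ the coefficient of $e_j$ has modulus at most $|z_j|-\theta|\Delta\beta_j|$, while $\|p_j\|\le w_j$.

If the $V^n$ have stationary increments, the convergence in (B3) follows from the limit theorem for the primitives assumed in [13]. The limit $V$ need not be a semimartingale, and its components may be dependent.

**Lemma 2.1.** *There are $\varepsilon_0\in(0,1]$ and $C_0\ge1$ with the following property. Let $x$ be a solution on $[s,t]$ with input $m$, and let $\phi>0$ have Lipschitz constant at most $\varepsilon_0$. Suppose that $\|x(s)\|\le\phi(s)$ and that $\|m-v\|\le\phi$ on $[s,t]$ for some vector $v$. Then $\|x\|\le C_0\phi$ on $[s,t]$. Moreover, every coordinate of $x$ has a zero in each subinterval $[u,u']$ with $u'-u\ge C_0\phi(u)$.*

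Extend $V$ to $\mathbb R$ with stationary increments. It inherits the bound in (B4), so $V(t)=o(|t|)$ a.s. by the Borel–Cantelli lemma. Hence
$$
\Xi(t)=1+\sum_k\sup_u\bigl(\|V_k(u)-V_k(t)\|-\varepsilon_0|u-t|/d\bigr)
$$
is a finite stationary process. For a vector of offsets $\delta\in\mathbb R^{\mathcal I}$, let $M^\delta(t)=\sum_kV_k(t+\delta_k)$.

**Lemma 2.2.** *Let $V$ be continuous, with stationary ergodic increments and $V(t)=o(|t|)$. Almost surely, the following hold.*

*(a) For every $\delta$ there is exactly one solution $X^\delta$ on $\mathbb R$ with input $M^\delta$ that is $o(|t|)$ as $t\to-\infty$. It is continuous in $(\delta,t)$ and commutes with time shifts of $V$, so it is stationary and ergodic. Also, $X^{\delta+u\mathbf 1}=X^\delta(u+\cdot)$.*

*(b) If $|\delta|\le r$ and $x$ is a solution on $[s,t]$ with input $M^\delta$ and $\|x(s)\|\le\varepsilon_0(t-s)$, then $\|x(t)\|\le C_0(\Xi(t)+r)$. The same bound holds for $X^\delta(t)$.*

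*(c) For each $r$, $\sup\|x(t)-X^\delta(t)\|\to0$ as $t\to\infty$. The supremum is over $|\delta|\le r$ and over solutions $x$ with input $M^\delta$ and $\|x(0)\|\le\varepsilon_0t/2$.*

Both lemmas are proved in the appendix. The limit process of [13] is a solution with input $M^0$, so $X^0$ is its steady state.

## 3 The second time scale

The offsets of the arrival clocks, in slow time, are
$$
\Delta^n_j(s)=\tau^n_{A,j}(\sqrt n\,s)-\sqrt n\,s=\frac1{\lambda_j\sqrt n}\int_0^{\sqrt n s}\alpha_j(X^n(t))\,dt,\qquad j\in\mathcal J.\tag{3.1}
$$
For $\xi\in\mathbb R^{\mathcal J}$, define $\Pi\xi\in\mathbb R^{\mathcal I}$ by $(\Pi\xi)_{A,j}=\xi_j$ and $(\Pi\xi)_{D,i}=\sum_j\pi_{ij}\xi_j$.

**Theorem 3.1.** *Let (B1)–(B4) hold.*

*(a) The sequence $\Delta^n$ is tight in the space of continuous paths, and every limit point a.s. solves*
$$
\dot\Delta_j(s)=G_j(\Delta(s)),\quad\Delta(0)=0,\qquad\text{where}\quad G_j(\xi)=\lambda_j^{-1}\mathbf E\,\alpha_j\bigl(X^{\Pi\xi}(0)\bigr).\tag{3.2}
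$$

*(b) Let $t_n\to\infty$ and $t_n/\sqrt n\to s\in[0,\infty)$. If all solutions of (3.2) take the same value $\Delta(s)$ at $s$, then $X^n(t_n+\cdot)\Rightarrow X^{\Pi\Delta(s)}$.*

**Corollary 3.2.** *Under (B1)–(B4), $X^n(t_n+\cdot)\Rightarrow X^0$ whenever $t_n\to\infty$ and $t_n=o(\sqrt n)$. If there is only one entrance, or if the $V_k$ are independent, then $t_n=O(\sqrt n)$ suffices.*

The first assertion is the case $s=0$ of the theorem. In the other two cases the law of $X^{\Pi\xi}$ does not depend on $\xi$, so $G$ is constant. Example 4.4 shows that $o(\sqrt n)$ cannot be improved in general. Observe also that the limit in [13] involves $\alpha$ and $\beta$ only through $a$, whereas (3.2) involves $\alpha$ itself.

We precede the proof with three lemmas. A *test functional* is a map $F(x)=f(x(u_1),\dots,x(u_p))$, where $f$ is bounded and Lipschitz and the $u_i$ lie in some interval $[0,t_F]$. We normalise it so that $|F|\le1$ whenever convenient. Write
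$$F_t(x)=F(x(t+\cdot)),\qquad \bar F(\delta)=\mathbf EF(X^\delta).$$
The function $\bar F$ is continuous, and $\bar F(\delta+u\mathbf 1)=\bar F(\delta)$. For a continuous path $v$ and a compact set $\mathcal D\subset\mathbb R_+^{\mathcal I}$, let
$$
\mathcal E_T(v,\mathcal D,b)=\sup\Bigl|\frac1T\int_0^TF_t(x)\,dt-\bar F(\delta)\Bigr| .
$$
The supremum is over $\delta\in\mathcal D$ and over solutions $x$ with input $\sum_kv_k(\cdot+\delta_k)$ and $\|x(0)\|\le b$. By (2.6), $\mathcal E_T$ is continuous in $v$. Because of the supremum, we shall not need to know how the state and the offsets depend on the future noise.

**Lemma 3.3.** *For $\gamma>0$, a.s. $\limsup_{T\to\infty}\mathcal E_T(V,\mathcal D,\gamma T)\le4\gamma/\varepsilon_0$. In particular, $\mathcal E_T(V,\mathcal D,b)\to0$ a.s. for fixed $b$.*

*Proof.* The times $t\le2\gamma T/\varepsilon_0$ contribute at most $4\gamma/\varepsilon_0$ to the difference between the averages for $x$ and for $X^\delta$. At later times $x-X^\delta$ tends to zero uniformly, by Lemma 2.2(c).

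It remains to show that the averages of $F_t(X^\delta)$ converge to $\bar F(\delta)$ uniformly on $\mathcal D$. Apply the ergodic theorem at the points of a finite $\kappa$-net. Apply it also to the supremum of $|F(X^\delta)-F(X^{\delta'})|$ over $\delta,\delta'\in\mathcal D$ with $|\delta-\delta'|\le\kappa$, whose mean tends to zero with $\kappa$. ∎

**Lemma 3.4.** *Suppose that $\mathbf P(\mathcal E_T(V,\mathcal D,b)\ge\varepsilon)<\varepsilon'$, and let $T_*=T+t_F+1+\max_{\mathcal D}|\delta|$. There are $\kappa>0$ and a Borel set $\mathcal O$ of càdlàg paths on $[0,T_*]$ with the following properties.*

*(a) If $v^n\Rightarrow V$ on $[0,T_*]$, then $\limsup_n\mathbf P(v^n\notin\mathcal O)<\varepsilon'$.*

*(b) Let $v\in\mathcal O$ and $\delta\in\mathcal D$, and let $x$ be a solution with $\|x(0)\|\le b$. Suppose that on $[0,T+t_F]$ its input is within $\kappa$ of $\sum_kv_k(\sigma_k(t))$, where $\sigma_k\ge0$ and $|\sigma_k(t)-t-\delta_k|\le\kappa$. Then $|T^{-1}\int_0^TF_t(x)\,dt-\bar F(\delta)|\le2\varepsilon$.*

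*Proof.* Choose a compact set $\mathcal C$ of continuous paths on which $\mathcal E_T<\varepsilon$ and such that $\mathbf P(V\notin\mathcal C)<\varepsilon'$. Let $\mathcal O$ consist of the paths at uniform distance less than $\kappa$ from $\mathcal C$. It contains a Skorohod neighbourhood of $\mathcal C$, which gives (a).

In (b), equicontinuity of $\mathcal C$ shows that the input is close to $\sum_kv'_k(\cdot+\delta_k)$ for some $v'\in\mathcal C$, with an error that tends to zero with $\kappa$. Now apply (2.6). ∎

**Lemma 3.5.** *Let $x$ be a solution with input $m$, let $t_j=t_0+jT$, and let $\omega_j$ be the oscillation of $m$ on $[t_j,t_{j+1}]$. For $0<\gamma\le\varepsilon_0$,*
$$
\#\{0\le j<N:\|x(t_j)\|>\gamma T\}\le\frac{C_0}{\gamma T}\Bigl(\|x(t_0)\|+\sum_{j=0}^{N-1}\omega_j\Bigr).
$$

*Proof.* Put $\gamma'=\gamma/C_0$ and $\omega_{-1}=\|x(t_0)\|$. Suppose that $\sum_{i\le l<j}\omega_l\le\gamma'T(j-i)$ for all $-1\le i<j$. Lemma 2.1, with $v=m(t_j)$ and $\phi(u)=\gamma'(T+t_j-u)$, then gives $\|x(t_j)\|\le\gamma T$.

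Thus every counted $j$ ends a run $(i,j]$ of integers for which this inequality fails. Choosing such runs successively from the right, we obtain disjoint runs that cover all counted $j$. Their total length is at most $\sum_{-1\le l<N}\omega_l/(\gamma'T)$. ∎

**Proof of Theorem 3.1.** By (3.1) the $\Delta^n$ have a common deterministic Lipschitz constant, so they are tight.

Fix $s_0>1$. By (B4), the supremum of $\|M^n\|$ over $[0,s_0\sqrt n]$ is $O(n^{H/2})$ in probability. Lemma 2.1 with constant $\phi$ gives the same bound for $X^n$. Put $\delta^n(t)=\tau^n(t)-t\mathbf 1$. Then (2.4) implies that
$$
\sup_{t\le s_0\sqrt n}|\delta^n(t)-\Pi\Delta^n(t/\sqrt n)|\to0\quad\text{in probability.}\tag{3.3}
$$
Hence there is a constant $r$ such that $|\delta^n|\le r$ on $[0,s_0\sqrt n]$ with probability tending to one. We work on this event. By (3.3), the largest oscillation of $\delta^n$ over subintervals of any fixed length tends to zero in probability.

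Next we prove that, for every test functional,
$$
\sup_{s\le s_0-1}\Bigl|\frac1{\sqrt n}\int_0^{s\sqrt n}F_t(X^n)\,dt-\int_0^s\bar F(\Pi\Delta^n(u))\,du\Bigr|\to0\quad\text{in probability.}\tag{3.4}
$$
Given $\varepsilon\in(0,1)$, take $\gamma<\varepsilon\varepsilon_0/4$ and $\mathcal D=[0,2r]^{\mathcal I}$. By Lemma 3.3, Lemma 3.4 applies for large $T$ with $b=\gamma T$ and $\varepsilon'=\varepsilon$. Consider blocks of length $T$ starting at $t_j=r+jT$, and let
$$v^{n,j}=V^n(jT+\cdot)-V^n(jT).$$
The input of $X^n(t_j+\cdot)$ is $\sum_kv^{n,j}_k(t+r+\delta^n_k(t_j+t))$. Hence, with probability tending to one, the average of $F_t(X^n)$ is within $2\varepsilon$ of $\bar F(\delta^n(t_j))$ on every block for which $v^{n,j}\in\mathcal O$ and $\|X^n(t_j)\|\le\gamma T$.

By (B3), the expected proportion of blocks with $v^{n,j}\notin\mathcal O$ is at most $\varepsilon$ for large $n$. The oscillation of $M^n$ on block $j$ is bounded by the sum of the oscillations of the $v^{n,j}_k$ on $[0,T+2r]$, whose mean is $O(T^H)$. Take $T$ so large that this mean is below $\varepsilon\gamma T/C_0$. By Lemma 3.5, the proportion of blocks with $\|X^n(t_j)\|>\gamma T$ is then bounded by a variable of mean at most $\varepsilon$, plus one that vanishes in probability. Since $\varepsilon$ is arbitrary, (3.4) follows from (3.3) and the continuity of $\bar F$.

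Taking $F(x)=\alpha_j(x(0))/\lambda_j$ in (3.4) proves (a).

For (b), take $s_0>s+1$. Define $\Xi^n$ as $\Xi$ was defined, but from $V^n$ and with $u\ge0$. By (B4) and a dyadic decomposition of $|u-t|$, each supremum in $\Xi^n(t)$ exceeds $b$ with probability at most
$$
\sum_{i\ge0}\frac{C'2^{iH}}{b+\varepsilon_0(2^i-1)/d}.
$$
This tends to zero as $b\to\infty$, uniformly in $n$ and $t$. Apply Lemma 2.1 with $\phi(u)=\|X^n(0)\|+\Xi^n(t)+\varepsilon_0(r+|u-t|)$. It gives
$$
\lim_{b\to\infty}\limsup_{n\to\infty}\sup_{t\le s_0\sqrt n}\mathbf P(\|X^n(t)\|>b)=0.\tag{3.5}
$$

Fix $T$. By (a) and (3.3), $\delta^n(t_n+\cdot)\to\delta:=\Pi\Delta(s)$ locally uniformly in probability. By (B3), (3.5) and (2.6), the processes $X^n(t_n-T+\cdot)$ are tight, and each limit point can be realised as a solution $x$ with input $M^\delta$. Its initial value may depend on $V$, but by (3.5) it is tight uniformly in $T$. Lemma 2.2(c) therefore shows that $\sup_{t\ge T}\|x(t)-X^\delta(t)\|$ is small in probability when $T$ is large. Since $X^\delta$ is stationary, (b) follows. ∎

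## 4 Two sources replaying one trace

Let $\mathcal J=\{1,2\}$, $\lambda_1=\lambda_2=1$ and $Q^n(0)=0$. We assume that service and routing are *noiseless*, meaning that $|N^{D,n}_i(t)-t|$ and $\|\Phi^n_i(m)-mp_i\|$ are bounded by a constant. Then $V^n_{D,i}=O(n^{-1/2})$ uniformly.

Let $L_n\to\infty$ be integers. The *trace* is a Poisson process of intensity $n$ on $[0,L_n)$, continued periodically. Denote its counting function by $\mathcal N^n$, and let $B^n(u)=(\mathcal N^n(u)-nu)/\sqrt n$. The arrival primitives are
$$
N^{A,n}_j(nt)=\mathcal N^n(U^n_j+t)-\mathcal N^n(U^n_j),\qquad j=1,2,
$$
where $U^n_1$ and $U^n_2$ are uniform on $[0,L_n)$, and independent of each other and of the trace.

Given the trace, the two primitives are independent and have stationary ergodic increments. On a bounded time interval they use disjoint parts of the trace with probability tending to one. So the hypotheses of [13] hold, and the two sources have independent Brownian limits.

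Source $j$ is at position $\sigma^n_j(t)=U^n_j+\tau^n_{A,j}(t)$ in the trace and moves at speed $1+O(n^{-1/2})$. Up to an additive constant,
$$
M^n(t)=B^n(\sigma^n_1(t))e_1+B^n(\sigma^n_2(t))e_2+O(n^{-1/2}).\tag{4.1}
$$
The *lag* $\ell^n=\sigma^n_1-\sigma^n_2$ satisfies
$$
\dot\ell^n=n^{-1/2}h(X^n),\qquad h=\alpha_1-\alpha_2.\tag{4.2}
$$
We write $\langle\ell\rangle$ for the representative of $\ell$ modulo $L_n$ in $[-L_n/2,L_n/2)$.

Let $B$ and $B'$ be independent two-sided standard Brownian motions. For $\ell\in\mathbb R$, let $X^{(\ell)}$ be the stationary solution with input $B(t+\ell)e_1+B(t)e_2$. Let $X^{(\infty)}$ be the one with input $B'(t)e_1+B(t)e_2$. It is the steady state of the heavy traffic limit. Put
$$
\bar F(\ell)=\mathbf EF(X^{(\ell)}),\qquad g(\ell)=\mathbf E\,h(X^{(\ell)}(0)).
$$
We say that the networks *settle at* $\ell\in\mathbb R\cup\{\infty\}$ if, for every test functional,
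$$
\limsup_{t\to\infty}\Bigl|\frac1t\int_0^tF_u(X^n)\,du-\bar F(\ell)\Bigr|\to0\quad\text{in probability as }n\to\infty .
$$
Settling at $\infty$ thus expresses the interchange of limits.

**Theorem 4.1.** *Consider the networks of this section, under (B1) and (B2), and suppose that $g(\infty)>0$.*

*(a) Suppose that $g$ has a zero, and that it takes negative values arbitrarily close to its smallest zero $\ell^*$. If $\log L_n=o(\sqrt n)$, then*
$$\limsup_{t\to\infty}|\langle\ell^n(t)\rangle-\ell^*|\to0\quad\text{in probability,}$$
*and the networks settle at $\ell^*$.*

*(b) If $h(0)>0$ and $\log L_n/\sqrt n\to\infty$, then the networks settle at $\infty$.*

*(c) If $g$ has no zero, then the networks settle at $\infty$ for every sequence $L_n\to\infty$.*

In (a), the laws of $X^{(\ell^*)}(0)$ and $X^{(\infty)}(0)$ differ, because $g(\ell^*)=0<g(\infty)$. The case $g(\infty)<0$ is covered by relabelling the sources.

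The proof rests on a law of large numbers that is uniform over all the ways in which the sources may move through the trace. We first make Lemma 3.3 uniform in the lag. We drop the service components of $V$, which vanish. For $z\in\mathbb Z$, let
$$V^z=\bigl((B(z+\cdot)-B(z))e_1,\;Be_2\bigr),\qquad V^\infty=(B'e_1,\,Be_2).$$
Write $\mathcal E^z_T(b)=\mathcal E_T(V^z,[0,1]^2,b)$. Here the centring term is $\bar F(z+\delta_1-\delta_2)$ for finite $z$, and $\bar F(\infty)$ for $z=\infty$.

**Lemma 4.2.** *We have $\bar F(\ell)\to\bar F(\infty)$ as $|\ell|\to\infty$, and*
$$
\lim_{\gamma\to0}\limsup_{T\to\infty}\sup_{z\in\mathbb Z\cup\{\infty\}}\mathbf E\,\mathcal E^z_T(\gamma T)=0 .
$$

*Proof.* The law of each summand of $\Xi(t)$ is the same for all $V^z$. Hence $\mathbf P(C_0(\Xi(t)+1)>b)\le p(b)$, where $p(b)$ does not depend on $z$ and tends to zero as $b\to\infty$. Given $\varepsilon$, choose $b$ with $p(b)<\varepsilon$. Then use Lemma 3.3 to choose $T_1$ with $\mathbf E\,\mathcal E^\infty_{T_1}(b)<\varepsilon$.

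Let $|z|>T_1+t_F+1$. Then $V^z$ and $V^\infty$ have the same law on $[0,T_1+t_F+1]$. Average $F_t$ over $[0,T_1]$ along the stationary solution, take expectations and use Lemma 2.2(b). This gives
$$|\bar F(z+\delta_1-\delta_2)-\bar F(\infty)|\le3\varepsilon,\qquad\delta\in[0,1]^2.$$
The first assertion follows, and so does the bound $\mathbf E\,\mathcal E^z_{T_1}(b)\le4\varepsilon$.

Now cut $[\gamma T/\varepsilon_0,T]$ into pieces of length $T_1$, and apply Lemma 2.2(b) at their left ends. We obtain
$$
\mathbf E\,\mathcal E^z_T(\gamma T)\le\mathbf E\,\mathcal E^z_{T_1}(b)+2p(b)+2\gamma/\varepsilon_0+4T_1/T .
$$
This handles large $|z|$. Lemma 3.3 handles $z=\infty$ and the finitely many other values. ∎

Let $\varepsilon_1=\varepsilon_0/(2w_1+2w_2)$.

**Lemma 4.3.** *Fix a test functional $F$ and $\varepsilon>0$. There is $C_1$ such that the following holds for large $n$. Let $I$ be an interval with integer ends and length $L\in[C_1,L_n]$, or let $I=\mathbb R$ and $L=L_n$. Then there is an event $\mathcal R(I)$, determined by the trace in $I$ and of probability at least $1-C_1/L$, on which*
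$$
|B^n(u)-B^n(u')|\le C_1\log L+\varepsilon_1|u-u'|,\qquad u,u'\in I,\tag{4.3}
$$
*and*
$$
\Bigl|\int_t^{t'}\bigl(F_u(X^n)-\bar F(\langle\ell^n(u)\rangle)\bigr)du\Bigr|\le\varepsilon(t'-t)+C_1\bigl(\log L+\|X^n(t)\|\bigr)\tag{4.4}
$$
*whenever each source stays in a periodic copy of $I$ during $[t,t']$.*

*Proof.* For $0<\vartheta\le1$, the processes $\exp(\pm\vartheta B^n(u)-\vartheta^2u)$, $0\le u\le L_n$, are supermartingales. Hence
$$
\mathbf P\Bigl(\sup_{0\le u\le L_n}(|B^n(u)|-\vartheta u)>b\Bigr)\le2e^{-\vartheta b}.\tag{4.5}
$$
Apply this with $\vartheta=\varepsilon_1$ and $b=2\varepsilon_1^{-1}\log L$ to the increments within $I$ from each of its integer points. If $I=\mathbb R$, use the integer points of one period, and require also that $|B^n(L_n)|\le\varepsilon_1L_n$. This gives (4.3) outside an event of probability $O(1/L)$.

We turn to (4.4) and first consider a single block. Let $T\ge t_F+5$ be an integer. To a cell $z\in\mathbb Z^2$ attach the window
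$$W_z=[z_1,z_1+2T]\cup[z_2,z_2+2T].$$
The joint law of the increments of $B^n$ on these two intervals depends only on $\langle z_1-z_2\rangle$. It is the same for all values of modulus at least $2T$. So there are finitely many laws, and each converges to that of one of the processes in Lemma 4.2.

Let $\varepsilon'>0$. By Lemmas 4.2 and 3.4 and by (4.1), we can choose $\gamma\le\varepsilon_0$, and then $T$ as large as we wish, so that the following holds for large $n$. There are events "$z$ is bad", determined by the trace in $W_z$ and of probability at most $\varepsilon'$. If $\lfloor\sigma^n(t)\rfloor$ is not bad and $\|X^n(t)\|\le\gamma T$, then the integral in (4.4) over $[t,t+T]$ has modulus at most $\varepsilon T/2$. When $|\langle z_1-z_2\rangle|\ge2T$, we have used here that $\bar F(\langle\ell^n\rangle)$ is close to $\bar F(\infty)$.

Let $\omega(z)=1+\sum_{j=1}^2w_j\operatorname{osc}(B^n;[z_j,z_j+2T])$ and
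$$
\chi(z)=2\cdot1_{\{z\text{ is bad}\}}+\frac{2C_0\,\omega(z)}{\gamma T}.
$$
Put $z^i=\lfloor\sigma^n(t+iT)\rfloor$. By Lemma 3.5, the integral in (4.4) over $[t,t+NT]$ has modulus at most
$$
\frac{\varepsilon NT}2+T\sum_{i<N}\chi(z^i)+\frac{2C_0}\gamma\|X^n(t)\|.\tag{4.6}
$$
By (4.5) with $\vartheta=T^{-1/2}$, the variables $\omega(z)/\sqrt T$ have uniformly exponential tails. Choosing first $\varepsilon'$, then $\gamma$ and then $T$, we can therefore arrange that $\mathbf E\exp(192\chi(z)/\varepsilon)\le2$ for all $z$.

The cells $z^i$ depend on the trace, so we take a union bound over all their possible values. Let $N_0=\lceil3\log L\rceil$. A *chain* is a sequence of at most $N_0$ cells, with windows in $I$ and with steps in $\{T-1,T,T+1\}^2$. For large $n$, each coordinate of a chain covers less than half a period. Modulo $L_n$, each window of a chain then meets at most 23 others. So the chain splits into 24 classes, within each of which the $\chi(z)$ are independent.

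By the Hölder and Markov inequalities, the sum of $\chi$ along a given chain exceeds $\varepsilon N_0/2$ with probability at most $2^{N_0}e^{-4N_0}$. Modulo $L_n$ there are at most $L^29^{N_0}$ chains. Since $18e^{-4}<e^{-1}$, all these sums are at most $\varepsilon N_0/2$ outside an event of probability at most $1/L$.

Finally, use in (4.6) the blocks with $t+(i+3)T\le t'$. For large $n$ their windows lie in the copies of $I$ that contain the sources, and their cells break up into chains of length $N_0$ and one shorter chain. Hence $\sum_{i<N}\chi(z^i)\le\varepsilon(N+N_0)/2$. The rest of $[t,t']$ contributes at most $6T$, and (4.4) follows. ∎

**Proof of Theorem 4.1.** Write $\Lambda=\log L_n$, and apply Lemma 4.3 with $I=\mathbb R$. Fix $\varepsilon>0$. There is $C_2$ such that the following hold with probability tending to one. First, (4.1), (4.3) and Lemma 2.1 give $\sup_t\|X^n(t)\|\le C_2\Lambda$. Next, (4.4) gives
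$$
\Bigl|\int_t^{t'}\bigl(F_u(X^n)-\bar F(\langle\ell^n(u)\rangle)\bigr)du\Bigr|\le\varepsilon(t'-t)+C_2\Lambda\quad\text{for all }t<t'.\tag{4.7}
$$
Take $F(x)=h(x(0))$ and use (4.2). For either choice of sign, if $\pm g(\langle\ell^n\rangle)\ge2\varepsilon$ throughout $[t,t']$, then
$$
\pm\sqrt n\,\bigl(\ell^n(t')-\ell^n(t)\bigr)\ge\varepsilon(t'-t)-C_2\Lambda.\tag{4.8}
$$
Since $\varepsilon$ is arbitrary in (4.7), it remains to find where the lag spends its time.

*Part (a).* Given $\kappa>0$, choose $b>|\ell^*|+2\kappa$, $\varepsilon>0$ and a nondegenerate interval $J\subset(\ell^*,\ell^*+\kappa)$ such that
$$g\ge2\varepsilon\ \text{ on }(-\infty,\ell^*-\kappa]\cup[b,\infty),\qquad g\le-2\varepsilon\ \text{ on }J .$$
The initial lag is uniform modulo $L_n$. So, with probability tending to one, we may take it to lie in $[b+1-L_n,\ell^*-\kappa]$.

Since $\Lambda/\sqrt n\to0$, (4.8) has three consequences for large $n$:

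- The lag never crosses $[b-L_n,b+1-L_n]$ or $[\ell^*-2\kappa,\ell^*-\kappa]$ downwards.
- It never crosses $J$ upwards.
- It does not stay in $[b-L_n,\ell^*-\kappa]$ for ever.

Hence it eventually remains within $2\kappa$ of $\ell^*$. Together with (4.7) and the continuity of $\bar F$, this proves (a).

*Reduction of parts (b) and (c).* Take $\varepsilon<g(\infty)/2$, and any $b$ such that $g(\ell)\ge2\varepsilon$ for $|\ell|\ge b$. By (4.7) and Lemma 4.2, it suffices to show that the long-run fraction of time with $|\langle\ell^n\rangle|\le b$ tends to zero.

Put $r_n=1+C_2\Lambda/\sqrt n$. By (4.8), the lag cannot fall by $r_n$ while $|\langle\ell^n\rangle|\ge b$. So once it reaches $kL_n+b+r_n$, it never returns to $kL_n+[-b,b]$. By (4.2), it visits at most $2+t\sup|h|/(\sqrt nL_n)$ of these intervals up to time $t$. It is thus enough to prove that, from any visit to $kL_n+[-b,b]$, the lag reaches $kL_n+b+r_n$ within time $o(\sqrt nL_n)$, uniformly in $k$. By periodicity we may take $k=0$.

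*Part (c).* Here we may take $\varepsilon$ so small that $g\ge2\varepsilon$ everywhere. By (4.8), the time in question is $O(\sqrt n+\Lambda)$, as required.

*Part (b).* We show that time $4L_n$ suffices, because the trace contains a long quiet stretch which pushes the lag upwards. Take $\varepsilon<h(0)$ as well. Choose $\kappa\le\varepsilon_0$ such that $h(x)\ge\varepsilon$ for $\|x\|\le C_0\kappa$. Call a unit interval *quiet* if the oscillation of $B^n$ on it is at most $\kappa/(4w_1+4w_2)$. By the invariance principle, this has probability at least some $q\in(0,1)$ for all large $n$. Put
$$
c=\frac{C_2}{\varepsilon_0}+\frac{5C_2}\varepsilon,\qquad c'=\frac1{2\log(1/q)} .
$$

A *gate* consists of consecutive intervals $I_1,I_2,I_3$ with integer ends and lengths $\lceil c\Lambda\rceil$, $\lceil c'\Lambda\rceil$, $\lceil c\Lambda\rceil$. We require that $I_2$ be made of quiet unit intervals, and that $\mathcal R(I_1)$ and $\mathcal R(I_3)$ occur for the functional $h(x(0))$. These requirements are independent, so a given triple is a gate with probability at least $qL_n^{-1/2}/4$. The number of disjoint triples in a period is of order $L_n/\Lambda$. Hence a gate exists with probability tending to one.

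Suppose that the lag visits $[-b,b]$ and stays below $b+r_n$ for the next $4L_n$ time units. It also stays above $-b-r_n$. Put $y=\sqrt n\,\ell^n/\Lambda$ and $b_n=b\sqrt n/\Lambda$. Since $\Lambda/\sqrt n\to\infty$, we have $b_n\to0$, and during this time
$$|y|\le2C_2,\qquad \ell^n=o(\Lambda).$$
The two sources therefore pass through a copy of the gate almost together. They are both in $I_i$ during a time interval $J_i$ whose length differs from that of $I_i$ by $o(\Lambda)$. The gaps between $J_1$, $J_2$ and $J_3$ have length $o(\Lambda)$, so $y$ changes by $o(1)$ across them.

By (4.3) and quietness,
$$|B^n(u)-B^n(u')|\le O(\log\Lambda)+\varepsilon_1|u-u'|$$
on the whole gate. Remove the first $C_2\Lambda/\varepsilon_0$ time units from $J_1$. Since $\|X^n\|\le C_2\Lambda$, Lemma 2.1 gives $\|X^n\|=O(\log\Lambda)$ from then until the end of $J_3$. Thus, on the shortened $J_1$ and on $J_3$, (4.4) yields
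$$
y(t')-y(t)\ge\varepsilon(t'-t)/\Lambda-o(1)\quad\text{if }|y|\ge b_n\text{ throughout }[t,t'].\tag{4.9}
$$
On $J_2$ we have $\|M^n(t)-M^n(u)\|\le\kappa(1+|t-u|)$. By Lemma 2.1, $\|X^n\|\le C_0\kappa$ on $J_2$ after its first $O(\log\Lambda)$ time units, and then $h(X^n)\ge\varepsilon$.

We now follow $y$ through the gate. It cannot stay below $-b_n$ throughout the shortened $J_1$, since by (4.9) it would gain at least $5C_2-o(1)$. Applying (4.9) from the last time that $y\ge-b_n$, we see that $y\ge-o(1)$ at the end of $J_1$. On $J_2$ it gains at least $\varepsilon c'-o(1)$. By (4.9), it then cannot fall to $b_n$ during $J_3$, and so it gains more than $4C_2$ there. This contradicts $|y|\le2C_2$. ∎

In the following examples $\psi(x)=1-e^{-x}$.

**Example 4.4 (a delayed copy).** Let $K=2$ and $P=0$. Take
$$
\alpha_1(x)=\nu-\psi(x_1)\psi(x_2),\qquad\alpha_2=0,\qquad\beta=\alpha+\mathbf 1,\qquad \tfrac19<\nu<\tfrac16 .
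$$
Then $a=-\mathbf 1$, and the heavy traffic limit is a pair of independent reflected Brownian motions with drift $-1$. Let $Z$ be a stationary one, so that $Z(0)$ is exponential with rate 2. We have $X^{(\ell)}(t)=(Z(t+\ell),Z(t))$ and $g=\nu-\Psi$, where
$$\Psi(\ell)=\mathbf E\,\psi(Z(0))\psi(Z(\ell)),\qquad \Psi(0)=\tfrac16,\qquad\Psi(\infty)=\tfrac19 .$$
Since $Z$ is reversible, $\Psi$ is a mixture of the functions $e^{-u|\ell|}$, $u\ge0$. So it decreases strictly in $|\ell|$, and $\Psi(\ell_\nu)=\nu$ for a unique $\ell_\nu>0$.

The sign conditions of both (a) and (b) hold, with $\ell^*=-\ell_\nu$. If $\log L_n=o(\sqrt n)$, the limiting steady state is
$$
\bigl(Z(t-\ell_\nu),\,Z(t)\bigr).
$$
This process is not Markov: its past determines its first coordinate at time $t+\ell_\nu/2$, while its present value does not. If $\log L_n/\sqrt n\to\infty$, the two queues are independent in the limiting steady state.

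The same rates show that Corollary 3.2 is sharp. Let both sources read one infinite Poisson process from its origin. Then (B3) and (B4) hold, and (3.2) reduces to $\dot\ell=g(\ell)$, $\ell(0)=0$, for $\ell=\Delta_1-\Delta_2$. The solution is unique, since $g<0$ on $(\ell^*,0]$ and $g>0$ to the left of $\ell^*$. It is negative for all $s>0$. Thus the limit law of $X^n(t_n)$ lies on the diagonal when $t_n\to\infty$ and $t_n=o(\sqrt n)$. It has a density in the plane when $t_n/\sqrt n\to s>0$.

**Example 4.5 (a shared bottleneck).** Locking also occurs with constant service speeds and a single throttled source. Let station 2 feed station 1, from which jobs leave. Take
$$
\alpha_1(x)=-\psi(x_1),\qquad\alpha_2=-\nu,\qquad\beta_1=1-\nu,\qquad\beta_2=c-\nu,\qquad c\ge1 .
$$
Then $R^{-1}a=(-1-\psi(x_1),-c)$, so (B1) and (B2) hold and $a$ does not involve $\nu$. We have $g(\ell)=\nu-m(\ell)$, where $m(\ell)=\mathbf E\,\psi(X^{(\ell)}_1(0))$.

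The process $X^{(\ell)}_1$ solves the one-dimensional equation with drift $-1-\psi$, whose input is the sum of the two Brownian inputs minus $X^{(\ell)}_2$. As $c\to\infty$,
$$X^{(\ell)}_2(t)=\sup_{u\le t}\bigl(B(t)-B(u)-c(t-u)\bigr)$$
decreases to zero. By Lemma 2.1, $X^{(\ell)}_1(t)=o(|t|)$ uniformly in $c$. By (2.6) and the uniqueness in Lemma 2.2(a), it converges to the stationary solution driven by the sum alone.

That sum has variance $\sigma^2=4$ for $\ell=0$ and $\sigma^2=2$ for $\ell=\infty$. The stationary densities are proportional to $\exp(-2\sigma^{-2}\int_0^x(1+\psi))$, so they are strictly ordered in likelihood ratio. Hence $m(0)>m(\infty)$ for large $c$.

For $\nu\in(m(\infty),m(0))$ we then have $g(\infty)>0>g(0)$ and $h(0)>0$. The condition at $\ell^*$ in (a) can fail only if $\nu$ is a local maximum value of $m$, which excludes at most countably many $\nu$. For all other $\nu$ in this interval, the long-run average of $\psi(X^n_1)$ approaches $\nu$ when $\log L_n=o(\sqrt n)$. It approaches the diffusion value $m(\infty)<\nu$ when $\log L_n/\sqrt n\to\infty$.

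**Remark 4.6.** Parts (a) and (b) of Theorem 4.1 leave open the case where $\log L_n$ is exactly of order $\sqrt n$. Random service times and routing are covered by Theorem 3.1, but not by Theorem 4.1.

## Appendix

**Proof of Lemma 2.1.** Let $z=R^{-1}x\ge x$ and $q=R^{-1}\mathbf 1$, and put $\zeta=\max_iz_i/q_i$. We have $P^Tq=q-\mathbf 1\le\varrho q$ for some $\varrho\in(0,1)$. Choose $c_1$ such that $|(R^{-1}v)_i|\le c_1q_i\|v\|$ for all $v$ and $i$. Set
$$\eta'=\eta/\max_iq_i,\qquad c_2=3c_1/(1-\varrho),\qquad\varepsilon_0=\min(1,\eta'/c_2).$$
By (2.5) and (B1), for $u\le u'$,
$$
\frac{z_i(u')}{q_i}\le\frac{z_i(u)}{q_i}-\eta'(u'-u)+c_1\bigl(\phi(u)+\phi(u')\bigr)+\frac{y_i(u')-y_i(u)}{q_i}.\tag{A.1}
$$

Let $b=\sup_{[s,t]}(\zeta-c_2\phi)^+$, and fix $i$ and $u'$. If $x_i$ has no zero in $[s,u']$, take $u=s$. Then the last term of (A.1) vanishes and $z_i(u)/q_i\le c_1\phi(u)$. Otherwise let $u$ tend to the supremum of the zeros of $x_i$ in $[s,u']$, through such zeros. The last term then tends to zero. At a zero $z_i=(P^Tz)_i$, so $z_i(u)/q_i\le\varrho(b+c_2\phi(u))$.

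Since $\varrho c_2+3c_1=c_2$ and $c_2\varepsilon_0\le\eta'$, both cases give $z_i(u')/q_i\le\varrho b+c_2\phi(u')$. Hence $b\le\varrho b$, so $b=0$. This proves the first assertion.

If $x_i>0$ on $[u,u']$, then (A.1) gives
$$0\le(c_2+2c_1)\phi(u)-\tfrac23\eta'(u'-u).$$
The second assertion follows on enlarging $C_0$. ∎

**Proof of Lemma 2.2.** We begin with a contraction estimate. Let $x$ and $x'$ be solutions with the same continuous input, and put $z=x-x'$ and $U=y-y'$. By (B2), $a(x)-a(x')=(v-z)/\theta$, where $\|v\|\le\|z\|$.

The function $z_i$ is continuous and of locally bounded variation, so $dz_i$ vanishes on $\{z_i=0\}$. Also $dU_i\le0$ on $\{z_i>0\}$, and $dU_i\ge0$ on $\{z_i<0\}$. We can therefore choose measurable signs $s_i$ with $d|z_i|=s_i\,dz_i$ and $s_i\,dU_i=-|dU_i|$. Then
$$
d|z_i|=\theta^{-1}(s_iv_i-|z_i|)\,dt+s_i(R\,dU)_i.\tag{A.2}
$$
Summing with weights $w_i$ and using $(I-P)w\ge\mathbf 1$, we get
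$$
d\|z\|\le-2\theta^{-1}\sum_iw_i(s_iv_i)^-dt-\sum_j|dU_j|.\tag{A.3}
$$
So $\|z\|$ is nonincreasing. Since $w\ge\mathbf 1$ and $|R_{ij}|\le1$, (A.2) and (A.3) also give
$$d|z_i|\ge-\theta^{-1}|z_i|\,dt+d\|z\|.$$

Suppose that every coordinate of $x$ and of $x'$ has a zero in $[u,u+T]$. By continuity, so does every $z_i$. Integrating the last inequality up to that zero gives
$$|z_i(u)|\le e^{T/\theta}\bigl(\|z(u)\|-\|z(u+T)\|\bigr).$$
Consequently,
$$
\|z(u+T)\|\le\varrho_T\|z(u)\|,\qquad\varrho_T=1-e^{-T/\theta}\Big/\sum_iw_i<1.\tag{A.4}
$$

Now let $|\delta|\le r$. The function $\phi_t(u)=\Xi(t)+\varepsilon_0(r+|u-t|)$ dominates $\|M^\delta(u)-\sum_kV_k(t)\|$. So Lemma 2.1 gives the first statement of (b).

Choose $b$ with $\mathbf P(\Xi(0)+r\le b)>0$. Call $t$ *good* if $\Xi(t)+r\le b$, and let $T=C_0b$. By the ergodic theorem, the good times have positive density on both half-lines. Let $t_1<\dots<t_N$ be good times at least $T$ apart. Consider two solutions with input $M^\delta$, each started at some time $s\le t_1$ from a state of norm at most $\varepsilon_0(t_1-s)$. By Lemma 2.1, they have norm at most $C_0b$ at $t_1$, and all their coordinates have zeros in every $[t_j,t_j+T]$. By (A.4),
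$$
\|x(t)-x'(t)\|\le2C_0b\,\varrho_T^N\qquad\text{for }t\ge t_N+T.\tag{A.5}
$$

It follows that the solutions started from $0$ at time $-j$ converge as $j\to\infty$, uniformly in $|\delta|\le r$ and in $t$ bounded below. By (2.6), the limit $X^\delta$ is a solution and is continuous in $(\delta,t)$. It inherits the bound in (b). It is $o(|t|)$ by Lemma 2.1, applied with $\phi(u)=c_\varepsilon+\varepsilon|u|$ for arbitrarily small $\varepsilon$.

Any solution on $\mathbb R$ that is $o(|t|)$ at $-\infty$ meets the starting condition for (A.5) when $s$ is sufficiently negative. It therefore equals $X^\delta$. The shift properties follow from this uniqueness, which proves (a).

For (c), apply (A.5) to $x$ and $X^\delta$, with $s=0$ and with good times in $[t/2,t-T]$. This is allowed for large $t$, because $X^\delta(0)$ is bounded on $|\delta|\le r$. The number $N$ of available good times tends to infinity with $t$. ∎
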